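# Min-max and min-max regret problems that are neither pseudo-polynomial nor strongly NP-hard under the randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Aissi, Bazgan and Vanderpooten solve min-max (regret) problems with a constant number of scenarios in pseudo-polynomial time by reducing them to the exact version of the underlying problem. We prove two limits to this approach, both under the randomized Exponential Time Hypothesis. First, no formulation of minimum cut on the edge variables has a pseudo-polynomial exact version, although the min-max (regret) versions of minimum cut are polynomial. Second, consider the polynomial problem of disconnecting a graph when each edge has one cost if removed and another if kept. For every constant number $k\ge2$ of scenarios, its min-max (regret) versions are neither pseudo-polynomial nor strongly NP-hard. On instances of unary length $n$ they cannot be solved in time $n^{o(\log n)}$, and we give an unconditional randomized algorithm with running time $n^{(\log n)^{O(1)}}$.

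**Keywords:** min-max, min-max regret, exact version, minimum cut, quasi-polynomial time.

## 1 Introduction

When the costs of a combinatorial problem are uncertain, one may list several plausible cost vectors, called scenarios, and look for a solution that behaves well in all of them. The min-max criterion judges a solution by its largest cost. The min-max regret criterion judges it by its largest excess over the optimum of a scenario. We are concerned with a constant number of scenarios.

Even two scenarios make most classical problems NP-hard [15]. The usual way to settle the status of such a problem is to give either a pseudo-polynomial algorithm or a proof of strong NP-hardness. Aissi, Bazgan and Vanderpooten [1] provided a general tool for the first alternative: it suffices to find, in pseudo-polynomial time, a solution whose value is exactly a given number. This covers shortest path, spanning tree, knapsack and perfect matching in planar graphs. Minimum $s$-$t$ cut falls under the second alternative, while the min-max (regret) versions of global minimum cut are polynomial [2, 4].

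It is natural to ask whether the tool of [1] reaches every tractable case once the problem is suitably formulated, and whether one of the two alternatives always holds. Under the randomized Exponential Time Hypothesis, we answer both questions negatively. Minimum cut escapes the tool in every formulation on its edge variables. Moreover, if an edge may also have a cost for being kept, the problem remains polynomial, but its min-max (regret) versions have no pseudo-polynomial algorithm and are not strongly NP-hard. Apart from constructions by padding, we know of no earlier polynomial problem with a linear objective for which this has been shown.

The closest result concerns global label min-cut. It has a quasi-polynomial algorithm, due to Ghaffari, Karger and Panigrahi [11], and a nearly matching conditional lower bound, due to Jaffke et al. [13]. There the difficulty is already present with one scenario. Random contraction [14] has also been applied to cuts under several budgets [3, 5], and Chandrasekaran, Chekuri and Zhu [6] recently obtained quasi-polynomial time for multiobjective cuts in hypergraphs.

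Our algorithm also contracts edges until a single vertex defines a solution. Under budgets, a violated budget tells which edges are safe to contract. In our problem, a cut is acceptable when it can be completed to a solution of a subset sum equation, and no budget is available as a guide. The main step is a general lemma on subset sum that finds safe edges nevertheless.

Section 2 contains the definitions. The lower bounds are proved in Section 3 and the algorithm is given in Section 4. Section 5 proves the lemma on subset sum.

## 2 Preliminaries

A problem $\mathcal P$ asks to minimize $c\cdot x$ over a set $X\subseteq\{0,1\}^m$, where $c\in\mathbb N^m$. Given scenarios $c^1,\dots,c^k$, let $val(x,s)=c^s\cdot x$ and $val^*_s=\min_{x\in X}val(x,s)$. The problems MIN-MAX $\mathcal P$ and MIN-MAX REGRET $\mathcal P$ are, respectively,

$$\min_{x\in X}\max_s\, val(x,s)\qquad\text{and}\qquad\min_{x\in X}\max_s\,\bigl(val(x,s)-val^*_s\bigr).$$

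EXACT $\mathcal P$ asks whether some $x\in X$ has a given value $v$, and its search version asks for such an $x$.

We write $\|I\|$ for the length of an instance $I$ with all numbers in unary. An algorithm is pseudo-polynomial if it runs in time $\|I\|^{O(1)}$. A problem is strongly NP-hard if it is NP-hard in this encoding.

Graphs $G=(V,E)$ are undirected and connected, with at least two vertices. For $\emptyset\ne S\subsetneq V$, the cut $\delta(S)$ is the set of edges with exactly one end in $S$. A set of edges is *disconnecting* if it contains a cut. We write $w(Y)=\sum_{e\in Y}w_e$.

> DISCONNECTION. Each edge $e$ has a cost $a_e\in\mathbb N$ if it is removed and a cost $b_e\in\mathbb N$ if it is kept. Find a disconnecting set $Y$ minimizing $a(Y)+b(E\setminus Y)$.

This problem has the above form, with two variables per edge. It is polynomial: take a minimum cut for the capacities $\max(a_e-b_e,0)$ and add all edges with $a_e<b_e$. Setting $w=a-b$, its exact version asks for a disconnecting set $Y$ with $w(Y)=v$, for integer weights of any sign.

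Throughout, ETH denotes the *randomized* Exponential Time Hypothesis: for some $\varepsilon>0$, no bounded-error algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\varepsilon\nu})$. It excludes time $2^{o(\nu)}$ for 3-coloring a graph with $\nu$ vertices [12]. It also excludes a randomized quasi-polynomial algorithm for any NP-hard problem.

## 3 Lower bounds

The exact version depends on how a problem is formulated. For simple paths it includes the Hamiltonian path problem, whereas for walks it is solved by dynamic programming. Both formulations have the same min-max (regret) optima, because costs are nonnegative. A lower bound on the method of [1] should therefore allow such changes.

A *formulation of minimum cut* assigns to each graph a set $X\subseteq\mathbb N^E$ that contains the incidence vectors of all inclusion-minimal cuts, and contains only vectors with disconnecting support. Cuts, disconnecting sets and disconnecting multisets are three examples.

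**Theorem 1.** *Under ETH, no formulation of minimum cut has an exact version solvable in time $\|I\|^{o(\log\|I\|)}$, even on simple graphs with positive weights.*

*Proof.* We reduce from 3-coloring a graph with $\nu\ge2$ vertices. Let $t=\lceil\sqrt\nu\rceil$ and $q=3^t$. After adding isolated vertices, split the vertices into $t$ groups of size $t$, and number the colorings of each group from $1$ to $q$. For $i<j$, let $A_{ij}(a,b)=1$ if coloring $a$ of group $i$ and coloring $b$ of group $j$ properly color the subgraph induced by these two groups. Otherwise, and whenever $a=0$ or $b=0$, let $A_{ij}(a,b)=0$. For $x\in\{0,\dots,q\}^t$ put

$$H(x)=\sum_{i<j}A_{ij}(x_i,x_j).$$

The graph is 3-colorable if and only if $2H(x)\ge t(t-1)$ for some $x$.

*The graph.* Join two vertices $z,z'$ by $t$ internally disjoint paths $z=u_{i,0},u_{i,1},\dots,u_{i,q+1}=z'$. (Parallel paths are used in [5] to obtain many Pareto-optimal cuts.) Denote the path edge $u_{i,a}u_{i,a+1}$ by $e_{i,a}$. For $i<j$ and $1\le a,b\le q$, add a cross edge $u_{i,a}u_{j,b}$ of capacity

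$$\mu=3+A_{ij}(a,b)-A_{ij}(a-1,b)-A_{ij}(a,b-1)+A_{ij}(a-1,b-1)\in\{1,\dots,5\}.$$

Path edges have capacity $0$.

Let $S_x=\{u_{i,a}:1\le i\le t,\ 0\le a\le x_i\}$. Both $S_x$ and its complement are connected by path edges, so $\delta(S_x)$ is a minimal cut. By telescoping, the cross edges inside $S_x$ between paths $i$ and $j$ have total capacity $3x_ix_j+A_{ij}(x_i,x_j)$. Let $\varphi_i(a)$ be $3a^2$ plus the sum of the $\mu$-degrees of $u_{i,1},\dots,u_{i,a}$. Then

$$\mu(\delta(S_x))=\sum_i\varphi_i(x_i)-3\Bigl(\sum_ix_i\Bigr)^2-2H(x).\tag{1}$$

As in the classical reduction to minimum bisection [10], we neutralize the quadratic term by prescribing the size of one side.

*The weights.* Let $\Lambda=1+\max_{i,a}\varphi_i(a)$. Give each edge four nonnegative digits:

$$(w^0,w^1,w^2,w^3)=\begin{cases}(1,\;2^{i-1},\;a,\;\Lambda-\varphi_i(a))&\text{for }e_{i,a},\\ (0,\;0,\;0,\;\mu)&\text{for a cross edge.}\end{cases}$$

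Set $R=t\Lambda(2^t+q)+1$ and $w=w^0+Rw^1+R^2w^2+R^3w^3$. For each $\sigma\in\{0,\dots,tq\}$ such that $B_\sigma=t\Lambda-3\sigma^2-t(t-1)$ is positive, create an instance with target

$$v_\sigma=t+R(2^t-1)+R^2\sigma+R^3B_\sigma.$$

*Correctness.* If $x$ describes a proper coloring, then by (1) the minimal cut $\delta(S_x)$ has weight $v_\sigma$ for $\sigma=\sum_ix_i$.

Conversely, let $y\in\mathbb N^E$ have disconnecting support and $w\cdot y=v_\sigma$. Since $v_\sigma<R^3(B_\sigma+1)$ and $w^3\ge1$, we have $\sum_ey_e\le w^3\cdot y\le B_\sigma\le t\Lambda$. The three lower digit sums of $y$ are thus smaller than $R$. Hence the four digit sums equal $t$, $2^t-1$, $\sigma$ and $B_\sigma$.

A sum of $t$ powers of two with a repeated term has fewer than $t$ ones in binary. So $y$ uses exactly one edge $e_{i,x_i}$ of each path, and $\sum_ix_i=\sigma$. The other path edges keep both $S_x$ and its complement connected, so the support of $y$ contains $\delta(S_x)$. By (1),

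$$B_\sigma\ge w^3(\delta(S_x))=t\Lambda-3\sigma^2-2H(x).$$

This gives $2H(x)\ge t(t-1)$.

We have built $2^{O(t)}$ instances of unary length $2^{O(t)}$. An algorithm as in the statement, repeated to reduce its error, would decide 3-colorability in time $2^{o(t^2)}=2^{o(\nu)}$. ∎

**Corollary 1.** *For every constant $k\ge2$, MIN-MAX DISCONNECTION and MIN-MAX REGRET DISCONNECTION with $k$ scenarios are NP-hard. Under ETH, they cannot be solved in time $\|I\|^{o(\log\|I\|)}$, and in particular they are not pseudo-polynomial.*

*Proof.* Scenarios may be repeated, so let $k=2$. Take an instance of EXACT DISCONNECTION with positive weights, and let $w^*$ be the weight of a minimum cut. The answer is immediate unless $w^*<v<w(E)$.

Put $\alpha=w(E)-v$. The first scenario charges $\alpha w_e$ for removing $e$. The second charges $\alpha'w_e$ for keeping $e$. All other costs are zero. Choose $\alpha'=v$ for the min-max version and $\alpha'=v-w^*$ for the regret version, noting that the two scenario optima are $\alpha w^*$ and $0$. In both versions, a disconnecting set $Y$ has objective value at most $\alpha\alpha'$ if and only if $w(Y)\le v$ and $w(Y)\ge v$.

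This reduction is polynomial in both the binary and the unary encoding. On trees the exact problem is subset sum, which gives NP-hardness. Theorem 1 gives the rest. ∎

## 4 Quasi-polynomial algorithms

**Theorem 2.** *There is a randomized algorithm for the search version of EXACT DISCONNECTION with running time $\exp((\log\|I\|)^{O(1)})$. It outputs only valid solutions, and finds one with probability at least $1/2$ whenever one exists.*

Let $L\ge1000$ be the least integer such that $N=2^L\ge2(|E|+\sum_e|w_e|)$. The weights of all subsets of $E$ lie in a known interval of $N$ integers. *Quasi-polynomial* now means $\exp(L^{O(1)})$. We use the integers

$$r=L^7,\quad h=2r^2L^3,\quad g=rh(1+1/L),\quad n_0=rgL,\quad C=n_0L^2,\quad K=4L^4C,$$

all of which are $L^{O(1)}$.

Let $U$ be a family of disjoint nonempty subsets of $E$, called *blocks*, with union $E(U)$. A *partial transversal* is a subset of $E(U)$ with at most one element in each block. A set $Y$ is *locked on $U$* if no subset of $E(U)$ of weight $w(Y\cap E(U))$ contains a whole block.

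A locked set misses an element of every block. The following lemma, proved in Section 5, finds many such elements without knowing the set.

**Lemma 1.** *Given $w$ and a nonempty family $U$ of blocks, a randomized quasi-polynomial algorithm outputs a partial transversal $\tau$ such that, for every $Y$ locked on $U$,*

$$\Pr\bigl[\tau\cap Y=\emptyset\ \text{ and }\ |\tau|\ge|U|/n_0\bigr]\ge\exp(-L^{O(1)}).$$

*Proof of Theorem 2.* Algorithm 1 maintains a partition $\Pi$ of $V$. Its tests are subset sum problems, solved by dynamic programming in time $N^{O(1)}$. Any output is a valid solution.

**Algorithm 1** One trial for EXACT DISCONNECTION

1. Let $\Pi$ be the partition of $V$ into singletons. Repeat steps 2 to 5 at most $2L^2n_0$ times, giving up if $|\Pi|=1$ or if step 4 yields no block.
2. If some edge set of weight $v$ contains $\delta(u)$ for a part $u\in\Pi$, output this set and stop.
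3. Label the parts with distinct $L$-bit strings. Let $F_i$ consist of the edges joining two parts whose labels first differ in position $i$.
4. Draw uniformly a position $i$, a bit $\epsilon$ and one of the $N$ candidate weights $\sigma$. For each part $u$ whose $i$th bit is $\epsilon$, put $\delta(u)\cap F_i$ into a new family $U$ if it is nonempty and lies in no subset of $F_i$ of weight $\sigma$.
5. Apply Lemma 1 to $U$, and merge the parts joined by edges of $\tau$.

Each edge of $F_i$ has exactly one end with $i$th bit $\epsilon$. Hence the blocks are disjoint and $\tau$ is a forest of stars on the parts. Step 5 therefore decreases $|\Pi|$ by $|\tau|$.

Fix a solution $Y\supseteq\delta(S)$. Suppose that $S$ is a union of parts, as it is initially, and that step 2 does not stop. We claim that for each part $u$ there is an $i$ such that no subset of $F_i$ of weight $w(Y\cap F_i)$ contains $\delta(u)\cap F_i$. Otherwise we could replace every $Y\cap F_i$ by such a subset, and obtain a set of weight $v$ containing $\delta(u)$. For this $i$, the set $\delta(u)\cap F_i$ is necessarily nonempty.

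Consequently, some choice of $i$ and $\epsilon$, with $\sigma=w(Y\cap F_i)$, gives $|U|\ge|\Pi|/(2L)$. For this choice $Y$ is locked on $U$. Indeed, a subset of $E(U)$ violating the definition, together with $(Y\cap F_i)\setminus E(U)$, would have weight $\sigma$ and contain a block.

By Lemma 1, with probability $\exp(-L^{O(1)})$ the round contracts no edge of $Y$ and multiplies $|\Pi|$ by at most $1-1/(2Ln_0)$. Then $S$ is still a union of parts. Since $|V|\le N$, there cannot be $2L^2n_0$ such rounds. The trial thus outputs a solution with probability at least $\exp(-L^{O(1)})$, and quasi-polynomially many trials suffice. ∎

**Corollary 2.** *MIN-MAX (REGRET) DISCONNECTION with $k$ scenarios is solved by a bounded-error algorithm in time $\exp((k\log\|I\|)^{O(1)})$. Under ETH, for every constant $k\ge2$, both versions are neither pseudo-polynomial nor strongly NP-hard.*

*Proof.* We apply the scheme of [1]. Let $m=2|E|$ and let $M$ be the largest cost. Under the costs $\sum_s(mM+1)^{s-1}c^s$, the value of a solution determines its value in each scenario. Run the algorithm of Theorem 2 on each of the $(mM+1)^k$ targets, with enough repetitions for a union bound. This gives all attainable vectors of values, with a solution for each, and hence the optimum for either criterion.

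For constant $k$, strong NP-hardness would now give a randomized quasi-polynomial algorithm for an NP-hard problem, contradicting ETH. Corollary 1 completes the proof. ∎

The two bounds do not match. For constant $k\ge2$, the logarithm of the running time cannot be $o(\log^2\|I\|)$ under ETH, while our algorithm achieves a large fixed power of $\log\|I\|$. We do not know the right power, or whether randomness is needed.

## 5 Avoiding a locked set

This section proves Lemma 1 and involves no graph. We construct by recursion a distribution of partial transversals that nearly avoids every locked set with fair probability.

Combining $r$ such distributions gives transversals $r$ times larger, but raises the probability to the power $r$. Lemma 2 shows that the same bound holds for the union of $Y$ with $r-1$ sets that imitate its weights. Lemmas 3 and 4 compute imitations that are about as hard to avoid as $Y$ itself. Conditioning on avoiding them then recovers the $r$th root.

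We use the following property repeatedly.

> **(H)** If $Y$ is locked on $U$ and $w(Z\cap E(U))=w(Y\cap E(U))$, then $Z$ is locked on every $U'\subseteq U$.

To see this, take a subset of $E(U')$ violating the conclusion and add $Z\cap E(U\setminus U')$. The result violates the hypothesis.

In Lemmas 2 to 4, $U$ is split into groups $U_1,\dots,U_g$, and all sets are subsets of $E(U)$. For $J\subseteq\{1,\dots,g\}$, let $U_J=\bigcup_{p\in J}U_p$. The *profile* of a set $Y$ is the vector $(w(Y\cap E(U_p)))_{p\le g}$. There are $N^g$ candidate profiles. A chain $\emptyset=R_0\subseteq R_1\subseteq\dots\subseteq R_i$ *imitates* $Y$ if $R_l\setminus R_{l-1}$ and $Y\setminus R_{l-1}$ have the same profile for $l=1,\dots,i$.

**Lemma 2.** *Let $Y$ be locked on $U$, and let $R_0,\dots,R_i$ imitate $Y$, where $i\le r-1$. There are disjoint sets $J_1,\dots,J_r\subseteq\{1,\dots,g\}$ of size $h$ such that $Y\cup R_i$ is locked on each $U_{J_a}$.*

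*Proof.* Extending the chain by copies of $Y\cup R_i$, we may assume $i=r-1$. Put $Y_l=Y\setminus R_{l-1}$ for $l=1,\dots,r$, so that $Y_1=Y$. The set $Y\cup R_{r-1}$ is the disjoint union of $Y_r$ and the sets $R_l\setminus R_{l-1}$. Its profile is therefore the sum of the profiles of $Y_1,\dots,Y_r$.

Attach to each index $p$ the vector $(w(Y_l\cap E(U_p)))_{l\le r}$. Following Erdős and Sárközy [9], we obtain equal sums from the sunflower lemma [8]. That lemma states that among more than $\ell!\,(r-1)^\ell$ distinct sets of size $\ell$, there are $r$ whose pairwise intersections all coincide.

Take $\ell=rL$, so that $g-rh=2r\ell^2$. Any $2r\ell^2$ indices have at least $(2r\ell)^\ell$ subsets of size $\ell$, and the vector sums of these subsets take at most $N^r=2^\ell$ values. So at least $(r\ell)^\ell$ subsets have the same sum, and $r$ of them form a sunflower. Removing the common intersection leaves $r$ disjoint nonempty sets of equal size and equal sum.

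Add one of these sets to each of $r$ initially empty classes $I_1,\dots,I_r$, and repeat on the unused indices until fewer than $g-rh$ remain. The classes then have a common size, at least $h$, and a common vector sum $(B_1,\dots,B_r)$.

Let $Z$ agree with $Y\cup R_{r-1}$ on $E(U_{I_1})$, with $Y\setminus Y_l$ on $E(U_{I_l})$ for $l=2,\dots,r$, and with $Y$ elsewhere. Compared with $Y$, it gains weight $B_2+\dots+B_r$ on the first class and loses $B_l$ on class $l$. Thus $w(Z)=w(Y)$. By (H), $Z$ is locked on $U_{I_1}$, and hence so is $Y\cup R_{r-1}$. By symmetry this holds for every class. Take for $J_a$ any $h$ indices of $I_a$. ∎

The next lemma is a variant of the recursive greedy algorithm of Chekuri and Pál [7]. Allowing a set to be counted several times removes almost all of the logarithmic loss of that algorithm. In Lemmas 3 and 4, the input list of sets and numbers has quasi-polynomial length.

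**Lemma 3.** *Let a set $F$, a profile $b$ and a list of sets $\tau$ with rational weights $\omega(\tau)\ge0$ be given. In quasi-polynomial time one can decide whether $F$ has a subset with profile $b$ and, if so, find such a subset $P$ satisfying*

$$\sum_{\tau:\ \tau\cap Y\ne\emptyset}\omega(\tau)\ \le\ (1+1/L)\sum_\tau\omega(\tau)\min(|\tau\cap P|,L^3)$$

*for every $Y\subseteq F$ with profile $b$.*

*Proof.* We prove by induction on $d$ that, when $|F|\le2^d$, the inequality can be achieved with factor $1+d/L^2$ and cap $T_d=(d+1)L^2$. The case $d=L-1$ gives the lemma. For $d=0$, return the largest subset with profile $b$, if there is one.

For $d>0$, split $F$ into $F_1,F_2$ of size at most $2^{d-1}$. For each candidate profile $b_1$, do the following.

- Compute $P_1$ recursively for $(F_1,b_1,\omega)$.
- Obtain $\omega'$ from $\omega$ by giving weight zero to the sets with $|\tau\cap P_1|\ge L^2$.
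- Compute $P_2$ recursively for $(F_2,b-b_1,\omega')$.

Among the choices for which both calls succeed, return the union $P=P_1\cup P_2$ maximizing $W=\sum\omega(\tau)\min(|\tau\cap P|,T_d)$. There are $O((2N^g)^d)$ calls in all.

Consider the choice where $b_1$ is the profile of $Y\cap F_1$. Let $W_1$ and $W_2$ be the values of $P_1$ and $P_2$ with cap $T_{d-1}$, under $\omega$ and $\omega'$ respectively. A set whose weight was retained is counted at most $L^2+T_{d-1}=T_d$ times in $W_1+W_2$. Any other set is counted only in $W_1$. Hence $W\ge W_1+W_2$. The discarded weight is at most $W_1/L^2$. By induction, the sets meeting $Y$ have total weight at most

$$\Bigl(1+\frac{d-1}{L^2}\Bigr)(W_1+W_2)+\frac{W_1}{L^2}\ \le\ \Bigl(1+\frac d{L^2}\Bigr)W.\qquad∎$$

We measure avoidance by an exponential potential, as in the multiplicative weights method. Put

$$\theta=\frac1{1+L^{-4}},\qquad\beta=\ln\frac1\theta,\qquad\rho=1-\frac5L.$$

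Then $L^{-4}/2\le\beta\le L^{-4}$ and $\theta^K\le\exp(-2C)$. For a probability distribution $\lambda$ on sets, define

$$\Phi_\lambda(Y)=\sum_\tau\lambda(\tau)\,\theta^{|\tau\cap Y|}.$$

**Lemma 4.** *Given a rational distribution $\lambda$, a set $F$ and a profile $b$, a randomized quasi-polynomial algorithm returns a subset $P\subseteq F$ with profile $b$ whenever one exists. If $0\le c\le C$ and some $Y\subseteq F$ with profile $b$ has $\Phi_\lambda(Y)\le\exp(-c)$, then $\Phi_\lambda(P)\le\exp(3-\rho c)$ with probability at least $1/2$.*

*Proof.* Assign the elements of $F$ independently and uniformly to $q=KL$ parts $F_1,\dots,F_q$. Enumerate all tuples $(b_1,\dots,b_q)$ of profiles with sum $b$ such that each $F_i$ has a subset with profile $b_i$. For each tuple, start from any such subsets $P_i$ and perform the following local search.

Define

$$f_i(\tau)=\min(|\tau\cap P_i|,L^3),\qquad f=\sum_if_i,\qquad\Psi=\sum_\tau\lambda(\tau)\theta^{f(\tau)},\qquad\omega=\lambda\theta^f/\Psi.$$

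Apply Lemma 3 to each $(F_i,b_i,\omega)$, obtaining $P'_i$ with corresponding function $f'_i$. If replacing some $P_i$ by $P'_i$ multiplies $\Psi$ by at most $1-1/q$, make that replacement and iterate. Since $\theta^{|E|}\le\Psi\le1$, there are at most $q|E|$ replacements. Among the final unions $\bigcup_iP_i$, return one minimizing $\Phi_\lambda$. The running time is quasi-polynomial.

For the analysis, let $y_i(\tau)=1$ if $\tau$ meets $Y\cap F_i$, and $0$ otherwise. Put $y=\sum_iy_i$, $\alpha=1-3/L$ and $\Psi^*=\sum_\tau\lambda(\tau)\theta^{\alpha y(\tau)}$.

*The random partition makes $\Psi^*$ small.* Fix $\tau$ and expose the parts of $\kappa=\min(|\tau\cap Y|,K)$ elements of $\tau\cap Y$, one at a time. Whatever happened before, each lands in a part not used by the earlier ones with probability at least $1-1/L$. Since $1-\theta^\alpha\ge\alpha\beta(1-1/L)$ and $\alpha(1-1/L)^2\ge\rho$,

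$$\mathbb E\,\theta^{\alpha y(\tau)}\le\bigl(1-(1-1/L)(1-\theta^\alpha)\bigr)^\kappa\le\theta^{\rho\kappa}.$$

By concavity of $x^\rho$, we get $\mathbb E\,\Psi^*\le(\Phi_\lambda(Y)+\theta^K)^\rho\le2\exp(-\rho c)$. So $\Psi^*\le4\exp(-\rho c)$ with probability at least $1/2$.

*The local search competes with $\Psi^*$.* Consider the tuple of profiles of the sets $Y\cap F_i$, at the end of its search. Write $\langle\cdot\rangle$ for the average under $\omega$. Replacing $P_i$ by $P'_i$ would multiply $\Psi$ by $\langle\exp(\beta(f_i-f'_i))\rangle$. We have $0\le\beta f_i,\beta f'_i\le1/L$, and $\exp(x)\le1+x+x^2$ for $|x|\le1$. Hence

$$1-1/q\ <\ 1+\beta(1+1/L)\langle f_i\rangle-\beta(1-1/L)\langle f'_i\rangle.$$

Lemma 3 gives $\langle f'_i\rangle\ge(1-1/L)\langle y_i\rangle$. Summing over $i$ and dividing by $1+1/L$, we obtain $\beta\langle f-\alpha y\rangle\ge-1$. By Jensen's inequality,

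$$\Psi^*=\Psi\,\langle\exp(\beta(f-\alpha y))\rangle\ge\Psi\exp(-1).$$

Thus $\Phi_\lambda(\bigcup_iP_i)\le\Psi\le\exp(1)\,\Psi^*$. With probability at least $1/2$, this is at most $\exp(3-\rho c)$. ∎

*Proof of Lemma 1.* Starting from $n_0$, $s_0=n_0$ and $c_0=n_0L$, define

$$n_{j+1}=g\lceil n_j/h\rceil,\qquad s_{j+1}=rs_j-K,\qquad c_{j+1}=(c_j+3n_0)/\rho.$$

Since $n_j\ge hL$, we have $rn_j\le n_{j+1}\le r(1+1/L)^2n_j$. Also $s_j\ge r^j(n_0-K/(r-1))\ge r^jn_0/2$, and $\rho^{-L}\le200$. For $j\le L$ it follows that

$$n_j\le8r^jn_0\le16s_j\qquad\text{and}\qquad c_j\le800\,n_0L\le C.\tag{2}$$

Only $j<L$ will occur, because there are fewer than $2^L$ blocks.

The *$j$-score* of $\tau$ against $Y$ is $\theta^{|\tau\cap Y|}$ if $|\tau\setminus Y|\ge s_j$, and $0$ otherwise. A *predictor* for a family of $n_j$ blocks is an explicit distribution on at most $Q=8^C$ partial transversals whose expected $j$-score against every locked set is at least $\exp(-c_j)$. We construct predictors by recursion on $j$.

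For $j=0$, choose one element uniformly in each block. There are at most $N^{n_0}\le\min(Q,\exp(c_0))$ outcomes, and every locked set is avoided by one of them.

*Combining predictors.* Let $|U|=n_{j+1}$. Split $U$ into $g$ groups of $\lceil n_j/h\rceil$ blocks. For each set $J$ of $h$ indices, construct a predictor $\lambda_J$ for some $n_j$ blocks of $U_J$. Define a distribution $\pi$ as follows: choose uniformly a tuple $(J_1,\dots,J_r)$ of disjoint sets of $h$ indices, draw independently from each $\lambda_{J_a}$, and take the union.

For $R\subseteq E(U)$ put

$$\Gamma(R)=\sum_{\tau:\ |\tau\setminus R|\ge rs_j}\pi(\tau)\,\theta^{|\tau\cap R|}.$$

This function is nonincreasing in $R$ and at most $1$. When $\Gamma(R)>0$, draw $\tau$ with probability proportional to its term in this sum, and let $\pi_R$ be the distribution of $\tau\setminus R$. The sets in its support avoid $R$ and have size at least $rs_j$. From $|\tau\cap(R\cup P)|=|\tau\cap R|+|(\tau\setminus R)\cap P|$ we obtain, for every $P$,

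$$\Gamma(R\cup P)\le\Gamma(R)\,\Phi_{\pi_R}(P).\tag{3}$$

Let $Y\subseteq E(U)$ be locked on $U$, and let $R_0,\dots,R_i$ imitate $Y$, with $i\le r-1$. The tuple given by Lemma 2 is chosen with probability at least $(r+1)^{-g}\ge\exp(-rg)$. For this tuple, (H) lets us apply each of the $r$ independent predictors to $Y\cup R_i$. Multiplying their scores gives

$$\Gamma(R_i)\ge\Gamma(Y\cup R_i)\ge\exp(-r(c_j+g)).\tag{4}$$

*Recovering the probability.* We run Algorithm 2 independently $Q$ times, and return the empirical distribution of its outputs.

**Algorithm 2** One sample for the predictor of $U$

1. Set $R_0=\emptyset$.
2. For $i=1,\dots,r-1$: draw a candidate profile $b$ uniformly, apply Lemma 4 to $\pi_{R_{i-1}}$, $E(U)\setminus R_{i-1}$ and $b$ to obtain $P_i$, and set $R_i=R_{i-1}\cup P_i$.
3. Draw $i$ uniformly from $\{0,\dots,r-1\}$ and output a sample of $\pi_{R_i}$.

If a required subset or distribution does not exist, the output is $\emptyset$.

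Fix a locked set $Y\subseteq E(U)$ and put $c=(c_j+g+4)/\rho\le c_{j+1}\le C$. Call an execution of step 2 *good* if, at every iteration $i$:

- the profile $b$ is that of $Y\setminus R_{i-1}$;
- if $\Phi_{\pi_{R_{i-1}}}(Y)\le\exp(-c)$, then $\Phi_{\pi_{R_{i-1}}}(P_i)\le\exp(3-\rho c)$.

As long as the first condition holds, the chain imitates $Y$, so by (4) all required distributions exist. Moreover, $\Phi_{\pi_R}(Y)=\Phi_{\pi_R}(Y\setminus R)$. By Lemma 4, an execution is therefore good with probability at least $(2N^g)^{-(r-1)}$.

In a good execution, some $i\in\{0,\dots,r-1\}$ has $\Phi_{\pi_{R_i}}(Y)>\exp(-c)$. Otherwise, applying (3) successively to $P_1,\dots,P_{r-1}$ and $Y$ would give

$$\Gamma(Y\cup R_{r-1})\le\exp(r(3-\rho c))=\exp(-r(c_j+g+1)),$$

contradicting (4).

A set $\tau$ in the support of $\pi_{R_i}$ with $|\tau\cap Y|\le K$ has $|\tau\setminus Y|\ge s_{j+1}$. For this $i$, the expected $(j+1)$-score under $\pi_{R_i}$ is thus at least $\exp(-c)-\theta^K\ge\exp(-c)/2$. Since $N^{gr}=2^{n_0}$, the expected score of the output of Algorithm 2 is at least

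$$\frac{\exp(-c)}{2r\,(2N^g)^{r-1}}\ \ge\ 2\exp(-c-n_0)\ \ge\ 2\exp(-c_{j+1}).$$

Scores lie in $[0,1]$ and $Q\ge\exp(2C)$. By the Chernoff bound, the empirical score falls below $\exp(-c_{j+1})$ with probability at most $\exp(-\exp(C)/4)$. There are at most $2^N$ sets $Y$, and the whole recursion has at most $L\,2^{gL}$ calls. By a union bound, all calls return predictors with probability at least $1/2$.

Each $\pi$ has support of size at most $(r+1)^gQ^r$. All probabilities are rationals of quasi-polynomial length, and they can be sampled by rejection. The construction therefore takes quasi-polynomial time.

*The final transversal.* Let $U$ be any nonempty family of blocks. If $|U|<n_0$, output a uniformly random element of one block. It avoids a given locked set with probability at least $1/N$.

Otherwise, take the largest $j$ with $n_j\le|U|$. By (2),

$$|U|<n_{j+1}\le32\,r\,s_j\le n_0s_j.$$

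Construct a predictor for $n_j$ of the blocks and draw $\tau$ from it. Suppose that the construction succeeded and that $Y$ is locked on $U$. By (H) and (2), with probability at least $\exp(-C)-\theta^K\ge\exp(-2C)$ we have both $|\tau\setminus Y|\ge s_j$ and $|\tau\cap Y|\le K$.

Finally, delete from $\tau$ a subset chosen uniformly among its subsets of size at most $K$. With probability at least $N^{-K}$ this subset is $\tau\cap Y$. What remains then avoids $Y$ and has at least $s_j\ge|U|/n_0$ elements. The overall success probability is at least $\frac12\exp(-2C)\,N^{-K}=\exp(-L^{O(1)})$. ∎
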